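# Multi-Step Average-Reward Control: Q(λ) Can Fail for Every λ > 0, and Balanced Traces Make It Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that eligibility traces can destroy the convergence of tabular Q-learning, and we show how to restore it. For every λ ∈ (0,1] and every exploration rate ε ∈ (0,1), we construct a finite MDP on which online ε-greedy Q(λ) can oscillate forever. The construction applies to Watkins's discounted algorithm, with a discount factor close to one, and to its average-reward counterpart. We also present Balanced Differential Q(λ). It increments the trace of a state–action pair by the time since that pair was last taken, and it breaks near-ties softly. We prove that it converges almost surely to the optimal reward rate and to a solution of the optimality equation, for every λ, every initialization, and every communicating MDP. The proof rests on a change of variables that turns the discontinuous multi-step update into a nonexpansive value iteration.

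**Keywords:** reinforcement learning; eligibility traces; control; continuing problems; average reward

## 1 Motivation

Can an agent assign credit over many steps while it is still changing its mind about how to act? Eligibility traces pass each surprise back to earlier decisions. In prediction, the policy along which credit travels is fixed. In control, it is determined by the estimates that are being updated.

For continuing problems, the two halves of this question have been studied separately. Abounadi et al. (2001) and Wan et al. (2021, 2024) proved convergence of one-step average-reward control, under conditions that make all table entries learn at the same rate. Tsitsiklis and Van Roy (1999), Naik and Sutton (2022), and Blaser et al. (2026) studied multi-step average-reward prediction. Naik and Sutton named an average-reward Q(λ) as a goal for future work. We know of no convergence theorem for such an algorithm.

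The discounted literature suggests that this extension should be routine. Q-learning converges however unevenly its entries are updated (Watkins & Dayan 1992). Theorem 3 of Munos et al. (2016), which concerns updates made once per trajectory, is commonly cited as establishing convergence of Watkins's (1989) Q(λ) as well.

Related methods give reason for doubt. Optimistic policy iteration converges with synchronous updates (Tsitsiklis 2002), but asynchronous policy iteration and Monte Carlo control can fail with uneven ones (Williams & Baird 1993; Bertsekas & Tsitsiklis 1996: Ch. 5; Oliviers & Vinnicombe 2026). Those examples do not cover Q(λ) on its own ε-greedy trajectory, where nobody chooses the order of the updates.

This paper gives two results. Theorem 1 provides a convergent, online, trace-based control algorithm for the average-reward formulation. Theorem 2 shows that the standard algorithm can fail for every λ > 0, with or without discounting. This failure differs from the instability that Antrobius and Zhang (2026) found in one-step Differential TD, because it also occurs when no reward rate is being learned.

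## 2 Background

Consider a finite Markov decision process (MDP) with bounded rewards and at least two actions. We index its $n$ state–action pairs by $i$ and write $I_t \doteq (S_t,A_t)$. The vector $\mathbf e_i$ is the $i$th unit vector, $\mathbf r$ is the vector of expected rewards, and $\|\cdot\|$ is the maximum norm. For a table $Q\in\mathbb R^n$, a function $v$ on states, and a policy $\pi$, define

$$(Pv)(i)\doteq\sum_{s}p(s|i)v(s),\qquad (MQ)(s)\doteq\max_aQ(s,a),\qquad (P_\pi Q)(i)\doteq\sum_{s,a}p(s|i)\pi(a|s)Q(s,a).$$

**Assumption 1.** *The MDP is communicating: each state can be reached from each other state under some policy.*

We treat both formulations together. In the *average-reward case*, $\gamma=1$, $r_*$ is the optimal reward rate, and an estimate $\bar R$ of it is learned with a step-size parameter $\eta>0$. In the *discounted case*, $\gamma<1$ and we set $r_*=\bar R=\eta=0$. In both cases the optimality equation

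$$\mathbf r-r_*\mathbf 1+\gamma PMQ-Q=0\tag{1}$$

has a solution, and any policy that is greedy for a solution is optimal (Puterman 1994).

Denote the vector of expected TD errors by $\mathbf b\doteq\mathbf r-\bar R\mathbf 1+\gamma PMQ-Q$. Suppose that traces follow a policy $\pi$ and survive each step with expected factor $\gamma\beta<1$. Then the expected total error credited to a visit is the corresponding entry of

$$(I-\gamma\beta P_\pi)^{-1}\mathbf b.\tag{2}$$

When $\pi$ is greedy for $Q$, this is a discontinuous function of $Q$. The arguments for one-step methods therefore do not apply.

We will use the following finite-dimensional case of a theorem of Ishikawa (1976). *If $F$ is nonexpansive in some norm and has a fixed point, $0\le\alpha_t\le\frac12$, and $\sum_t\alpha_t=\infty$, then the iteration $u_{t+1}=(1-\alpha_t)u_t+\alpha_tF(u_t)$ converges to a fixed point of $F$.* The conclusion persists when summable errors are added. Indeed, the perturbed sequence then stays within the tail sum of the errors of the exact iteration restarted at any time.

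## 3 Balanced Differential Q(λ)

All the algorithms in this paper have the following form, with $\mathbf z_{-1}=0$:

$$\delta_t\doteq R_{t+1}-\bar R_t+\gamma\max_aQ_t(S_{t+1},a)-Q_t(I_t),\tag{3}$$
$$\mathbf z_t\doteq\gamma c_t\mathbf z_{t-1}+m_t\mathbf e_{I_t},\tag{4}$$
$$Q_{t+1}\doteq Q_t+\alpha_t\delta_t\mathbf z_t,\qquad \bar R_{t+1}\doteq\bar R_t+\eta\alpha_tm_t\delta_t.\tag{5}$$

The *standard* algorithm has $m_t=1$. In the *balanced* algorithm, $m_t$ is the time since $I_t$ was last taken. It is computed from a vector of ages, with $\mathbf a_{-1}=0$:

$$m_t\doteq\mathbf a_{t-1}(I_t)+1,\qquad \mathbf a_t\doteq\mathbf a_{t-1}+\mathbf 1-m_t\mathbf e_{I_t}.\tag{6}$$

Like the visit-count step sizes of one-step methods, these weights equalize the learning rates. They do so even when the visit frequencies keep changing.

The target policy of the balanced algorithm is greedy up to a small tolerance:

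$$\pi_t(a|s)\propto\exp\big(Q_t(s,a)/\tau_t\big),\qquad\tau_t\doteq\sqrt{\alpha_t}\,N_t,\qquad N_t\doteq1+\max_{j\le t}\big(\|Q_j\|+|\bar R_j|\big).\tag{7}$$

The action $A_t$ and the trace coefficient $c_t\in[0,1]$ may depend on the whole history, subject to the following.

**Assumption 2.** *There are constants $p_0>0$ and $\beta\in[0,1)$ such that, given the history up to $S_t$, each action $a$ has probability at least $p_0$, and $c_t\mathbb 1\{A_t=a\}$ has mean $\beta\pi_t(a|S_t)$.*

The main example is *Watkins's rule*. Draw an action from $\pi_t$, and with probability $\varepsilon>0$ replace it by a uniformly random action. Set $c_t=\lambda\in[0,1]$ if the action taken is the one first drawn, and $c_t=0$ otherwise. Then $\beta=\lambda(1-\varepsilon+\varepsilon/|\mathcal A|)$. Any other behavior policy $\mu_t\ge\max(p_0,\beta\pi_t)$ is covered by $c_t=\beta\pi_t(A_t|S_t)/\mu_t(A_t|S_t)$.

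**Assumption 3.** *$\alpha_t=\alpha_0(t+1)^{-\omega}$, where $\alpha_0>0$ and $\frac23<\omega\le1$.*

**Theorem 1.** *Under Assumptions 1, 2, 3, in both formulations and from any initial values, the balanced algorithm (3)–(7) satisfies the following with probability 1:*

1. *$\bar R_t$ converges to $r_*$.*
2. *$Q_t$ converges to a solution of (1).*
3. *For all large $t$, every policy that is greedy for $Q_t$ is optimal.*

**Proof.** *Step 1: a change of variables.* Define

$$\Psi(Q)\doteq Q-\gamma\beta PMQ.$$

For each $x$, the equation $Q=x+\gamma\beta PMQ$ is the optimality equation for rewards $x$ and discount factor $\gamma\beta<1$. Hence $\Psi$ has a Lipschitz inverse $\Phi$, which is monotone and satisfies $\Phi(x+c\mathbf 1)=\Phi(x)+c\mathbf 1/(1-\gamma\beta)$.

Let $F(x)\doteq\mathbf r+\gamma(1-\beta)PM\Phi(x)$. Then $F$ is monotone and

$$F(x+c\mathbf 1)=F(x)+\Gamma c\mathbf 1,\qquad\Gamma\doteq\frac{\gamma(1-\beta)}{1-\gamma\beta}\le1.$$

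These two properties make $F$ $\Gamma$-Lipschitz in the maximum norm. Substituting $x=\Psi(Q)$ gives

$$\mathbf b=F(x)-x-\bar R\mathbf 1.\tag{8}$$

In particular, $Q$ solves (1) exactly when $\Psi(Q)$ is a fixed point of $F-r_*\mathbf 1$.

The matrix inverted in (2) is the Jacobian of $\Psi$. So if $Q$ moves with velocity (2), then $\Psi(Q)$ moves with velocity (8). Steps 2 and 3 establish this for the actual iterates.

*Step 2: negligible terms.* Let $\mathcal F_t$ be the history up to and including $(A_t,c_t)$. Write $u_t=O^*(v_t)$ if $\|u_t\|\le v_tZ_t$, where each moment of $Z_t$ is bounded uniformly in $t$.

By Assumptions 1 and 2, after any history each pair is taken within $|\mathcal S|+1$ steps with probability bounded below. The ages therefore have geometric tails, so $\mathbf a_t,m_t=O^*(1)$. A product of $j$ consecutive trace coefficients lies in $[0,1]$ and has mean $\beta^j$. Unrolling (4) and applying the Minkowski and Cauchy–Schwarz inequalities gives $\mathbf z_t=O^*(1)$.

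It follows that the increments of $Q_t$, $\bar R_t$, and $N_t$ are $O^*(\alpha_tN_t)$. Since $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$ and $\|Q_t\|\le N_t$, (7) gives

$$\pi_{t+1}-\pi_t=O^*(\alpha_t^{1/2}),\qquad\tau_{t+1}-\tau_t=O^*(\alpha_t^{3/2}N_t).\tag{9}$$

Call a sequence *negligible* if it has the form

$$W_{t+1}-W_t+O^*(\alpha_t^{3/2}N_t)\qquad\text{with}\qquad W_t=O^*(\alpha_t^{1/2}N_t).$$

We claim that $\alpha_tN_t\xi_t$ is negligible whenever $\xi_t=O^*(1)$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[\xi_t|\mathcal F_t]=0$. We average the noise as Bravo and Cominetti (2024) do. Put $g_t\doteq\alpha_t/\alpha_0$, $w_0\doteq0$, and $w_{t+1}\doteq(1-g_t)w_t+g_t\xi_t$. Since $(1-g_t)g_{t-1}\le g_t$, induction shows that the squared weights of the $\xi_j$ in $w_{t+1}$ sum to at most $g_t$. Burkholder's inequality then gives $w_t=O^*(\alpha_t^{1/2})$. The claim follows from

$$g_tN_t\xi_t=(N_{t+1}w_{t+1}-N_tw_t)-(N_{t+1}-N_t)w_{t+1}+g_tN_tw_t.$$

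*Step 3: the iterates in the new variables.* For $y\in\mathbb R^n$, let $\zeta_t(y)\doteq\delta_t+\gamma c_{t+1}y(I_{t+1})-y(I_t)$. For any choice of the weights $m_t$, (4) gives the identity

$$\delta_t\mathbf z_t=m_{t+1}y(I_{t+1})\mathbf e_{I_{t+1}}+\zeta_t(y)\mathbf z_t+y(I_t)\mathbf z_t-y(I_{t+1})\mathbf z_{t+1}.\tag{10}$$

By (6), the first term on the right equals $\operatorname{diag}(\mathbf 1+\mathbf a_t-\mathbf a_{t+1})\,y$. Put

$$J_t\doteq I-\gamma\beta P_{\pi_t},\qquad y_t\doteq J_t^{-1}\mathbf b_t,\qquad B_t\doteq\mathbf z_t\mathbf e_{I_t}^\top+\operatorname{diag}(\mathbf a_t).$$

Taking $y=y_t$ in (10) and multiplying by $\alpha_tJ_t$ yields

$$J_t(Q_{t+1}-Q_t)=\alpha_t\mathbf b_t+\alpha_t\zeta_t(y_t)J_t\mathbf z_t+\alpha_tJ_t(B_t-B_{t+1})y_t.\tag{11}$$

Both of the last two terms are negligible:

- By Assumption 2 and (9), $\mathbb E[\zeta_t(y_t)|\mathcal F_t]=(\mathbf b_t-J_ty_t)(I_t)+O^*(\alpha_t^{1/2}N_t)=O^*(\alpha_t^{1/2}N_t)$. The centered part is covered by the claim in Step 2.
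- By (9), the increments of $J_t$ are $O^*(\alpha_t^{1/2})$ and those of $y_t$ are $O^*(\alpha_t^{1/2}N_t)$. So the last term is negligible, with $W_t=-\alpha_tJ_tB_ty_t$.

Next let $(M_\tau Q)(s)\doteq\tau\log\sum_ae^{Q(s,a)/\tau}$. Its gradient in $Q$ is the softmax policy, its Hessian is $O(1/\tau)$, and its derivative in $\tau$ lies in $[0,\log|\mathcal A|]$. By Taylor's theorem and (9), the increment of $Q_t-\gamma\beta PM_{\tau_t}Q_t$ is

$$J_t(Q_{t+1}-Q_t)+O^*(\alpha_t^{3/2}N_t).$$

Moreover, $M_{\tau_t}Q_t-MQ_t=O(\alpha_t^{1/2}N_t)$. Combining these facts with (11), the increment of $\Psi(Q_t)$ is $\alpha_t\mathbf b_t$ plus a negligible term.

For the reward rate, (6) gives

$$m_t\delta_t=\mathbf 1^\top\mathbf b_t+(\mathbf a_{t-1}-\mathbf a_t)^\top\mathbf b_t+m_t\big(\delta_t-\mathbf b_t(I_t)\big).$$

The same two arguments show that the increment of $\bar R_t$ is $\eta\alpha_t\mathbf 1^\top\mathbf b_t$ plus a negligible term.

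Subtract the sequences $W_t$ from $(\Psi(Q_t),\bar R_t)$ and call the result $(x_t,\tilde r_t)$. Because $\sum_t\alpha_t^{3/2}<\infty$, almost surely $W_t=o(N_t)$, and there is a summable sequence $\nu_t$ such that

$$\begin{aligned}x_{t+1}&=x_t+\alpha_t\big(F(x_t)-x_t-\tilde r_t\mathbf 1\big)+O(\nu_tN_t),\\ \tilde r_{t+1}&=\tilde r_t+\eta\alpha_t\mathbf 1^\top\big(F(x_t)-x_t-\tilde r_t\mathbf 1\big)+O(\nu_tN_t).\end{aligned}\tag{12}$$

Here we used (8) and the Lipschitz continuity of $F$.

*Step 4: boundedness and convergence.* Fix such a sample path and let $\gamma=1$. Choose $t_0$ so large that $\alpha_t\le\frac12$ and $\eta n\alpha_t\le1$ for $t\ge t_0$. Define

$$s_{t_0}\doteq0,\quad s_{t+1}\doteq s_t+\alpha_t(r_*-\tilde r_t),\quad u_t\doteq x_t-s_t\mathbf 1,\quad K_t\doteq\tilde r_t-\eta\mathbf 1^\top x_t.$$

Then (12) becomes

$$\begin{aligned}u_{t+1}&=(1-\alpha_t)u_t+\alpha_t\big(F(u_t)-r_*\mathbf 1\big)+O(\nu_tN_t),\\K_{t+1}&=K_t+O(\nu_tN_t),\\s_{t+1}&=(1-\eta n\alpha_t)s_t+\alpha_t\big(r_*-K_t-\eta\mathbf 1^\top u_t\big).\end{aligned}$$

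The distance from $u_t$ to a fixed point of $F-r_*\mathbf 1$ grows only through the error terms, and so does $|K_t|$. Also, $s_t$ is a convex combination of zero and past values of $(r_*-K_j-\eta\mathbf 1^\top u_j)/(\eta n)$. Since $\Phi$ is Lipschitz and $N_t$ is nondecreasing,

$$1+\|Q_t\|+|\bar R_t|\le C_{t_0}+CN_t\Big(\sum_{j\ge t_0}\nu_j+\sup_{j\ge t_0}\|W_j\|/N_j\Big)\qquad(t\ge t_0),$$

where $C$ does not depend on $t_0$. For large $t_0$ the coefficient of $N_t$ is at most $\frac12$. Hence $N_t\le\max(N_{t_0},2C_{t_0})$.

The errors are therefore summable. So $K_t$ converges, and $u_t$ converges to a fixed point of $F-r_*\mathbf 1$ by Ishikawa's theorem. The recursion for $s_t$ then shows that $s_t$ converges and that $\tilde r_t=K_t+\eta\mathbf 1^\top u_t+\eta ns_t\to r_*$. Since $W_t\to0$, Step 1 gives parts 1 and 2.

For $\gamma<1$, the same argument applies with $s_t=K_t=0$. Part 3 holds because, for large $t$, actions that are greedy for $Q_t$ are greedy for its limit. □

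**Balanced traces keep the multi-step speed-up:** In the discounted case, the noise-free form of (12) contracts at rate $1-\Gamma=(1-\gamma)/(1-\gamma\beta)$ per unit of step size. This is the familiar rate for multi-step prediction. Here it holds for control from any initial table, before the greedy policy has settled. The map $F$ solves an auxiliary MDP with discount factor $\gamma\beta$, much like the κ-greedy operators of Efroni et al. (2018). The online algorithm follows $F$ without ever solving that MDP.

## 4 The Standard Algorithm Can Oscillate Forever

We now set $m_t=1$ and use Watkins's rule. With $\gamma<1$ and greedy $\pi_t$, this is textbook Q(λ) with accumulating traces. With $\gamma=1$, it is the direct control analogue of Differential TD(λ).

**Theorem 2.** *Let $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$, and fix any $\eta>0$ for the average-reward case. There are a communicating MDP with two actions and a number $\gamma_0<1$ with the following property. For each $\gamma\in[\gamma_0,1]$, there is a nonempty open set of initial values from which, under Assumption 3 and with probability tending to 1 as $\alpha_0\to0$:*

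1. *the standard algorithm does not converge, even up to additive constants;*
2. *at some state, its greedy action switches infinitely often between the action that is greedy for the solutions of (1) and the other action.*

*This holds both when $\pi_t$ is exactly greedy, with any tie-breaking, and when $\pi_t$ is given by (7).*

The mechanism is as follows. If a bad action looks greedy because its value is out of date, then the trace passes back an underestimate larger than the one that made the action look greedy. Our MDP stores this underestimate, renews the stale value, and repeats. The agent's own greedy choices schedule these operations.

**Proof.** Put $\mu\doteq1-\varepsilon/2\in(\frac12,1)$, so that $\beta=\lambda\mu$. When $\gamma=1$, we identify tables that differ by a constant.

*Step 1: reduction to mean trajectories.* For a deterministic greedy policy $\pi$, let the *target* $G_\pi$ be $Q$ plus the vector (2). Equivalently,

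$$G_\pi=\mathbf r-\bar R\mathbf 1+\gamma Po_\pi,\qquad o_\pi(s)\doteq(1-\beta)Q(s,\pi(s))+\beta G_\pi(s,\pi(s)).\tag{13}$$

We call $o_\pi(s)$ the *output* of $s$. A *mean trajectory* is a locally Lipschitz path that satisfies, at almost every time,

$$\dot Q(i)=d(i)\big(G(i)-Q(i)\big),\qquad\dot{\bar R}=\eta\,d^\top\mathbf b.\tag{14}$$

Here $d$ is the stationary state–action distribution of an ε-greedy policy for $Q$, with ties broken by any distribution. The number $G(i)$ lies between the least and the greatest $G_\pi(i)$ over greedy $\pi$. The set of allowed velocities is convex and compact, and has a closed graph.

Suppose that $U$ and $U'$ are disjoint open sets, with $U$ bounded, such that:

> (∗) Every mean trajectory that starts in the closure of $U$ visits $U'$ and then $U$, within a fixed time and without leaving a fixed bounded set.

We claim that iterates started in $U$ then alternate between $U$ and $U'$ forever, with probability tending to 1.

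Stop the algorithm if it leaves the unit neighborhood of the bounded set in (∗). Let $\nu$ be the supremum over time of the norms of the following quantities:

- the $\alpha_t$-weighted martingales obtained by centering $\delta_t$, $\mathbf e_{I_{t+1}}$, and $\zeta_t(y)\mathbf z_t$ for $\|y\|\le1$;
- $\alpha_t\mathbf z_t$ and $\sum_{j\le t}(\alpha_j-\alpha_{j+1})\mathbf z_{j+1}$;
- if (7) is used, $\tau_t$, which is at most $\sqrt{\alpha_0}N_0+C\sum_j\alpha_j^{3/2}\|\mathbf z_j\|$.

Since $\zeta_t$ is affine in $y$, only finitely many martingales are involved. The inequalities of Doob and Markov show that $\nu\to0$ in probability as $\alpha_0\to0$.

Interpolate the iterates on the time scale $\sum\alpha_t$. Consider any sequence of path segments of bounded length along which $\nu\to0$. From $\|\mathbf z_{t+1}\|_1=\gamma c_{t+1}\|\mathbf z_t\|_1+1$ we get

$$(1-\gamma\beta)\sum\alpha_t\|\mathbf z_t\|_1\le\sum\alpha_t+O(\nu)$$

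on every subinterval. So a subsequence converges uniformly to a Lipschitz path, and its $\alpha_t$-weighted visit measures converge weakly to a density $d$. The martingale for $\mathbf e_{I_{t+1}}$ shows that $d$ satisfies the balance equations of an ε-greedy policy at almost every time. The martingale for $\delta_t$ gives the second equation in (14).

Fix a time, and let $y^+$ be the componentwise maximum of (2) over the policies that are greedy at that time. By discounted dynamic programming, $\mathbf b+\gamma\beta P_\pi y^+\le y^+$ for all such $\pi$. In the limit, only these policies are used during a short interval of length $h$. Summing (10) with $y=y^+$ bounds the change of $Q(i)$ on that interval above by $y^+(i)\int d(i)+o(h)$. The componentwise minimum gives the corresponding lower bound.

Every limit is thus a mean trajectory. Hence, once $\nu$ is small enough, each visit to $U$ is followed by visits to $U'$ and $U$ before the algorithm is stopped. Otherwise some limit would violate (∗). This proves the claim, and it remains to construct an MDP that satisfies (∗).

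*Step 2: the MDP.* Let $\Delta\doteq1-\beta/2$. We will choose a large even $k$, then a small $\kappa$, and then a large $H$. There are $H$ *hub* states and $k^4$ *gates*. A move to "the hub" or to "a gate" picks one uniformly. There are four *registers* of $k$ states each, and each register has one *follower* state.

| State | Action | Reward | Next state |
|---|---|---|---|
| hub | stay | $0$ | hub |
| | start | $-10$ | entry distribution with probability $1/H$, otherwise hub |
| register position $j$ | go | $0$ | position $j-1$, or the register's source if $j=1$ |
| | quit | $-10$ | hub |
| gate | good | $0$ | top of register 1 |
| | bad | $-\Delta$ | top of register 3 |
| follower $\ell$ | go | $0$ | top of register $\ell$ |
| | quit | $-10$ | hub |
| test $(\ell,\theta)$ | up | $0$ | follower $\ell$ with probability $\kappa^2$ |
| | down | $\kappa^2(1-\beta)\theta$ | top of register $\ell$ with probability $\kappa^2\beta$ |
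| turnstile | exit | $0$ | hub |
| | on | $-10$ | next test |

The top of a register is position $k$. The sources of registers 1, 2, 3 are the tops of registers 2, 4, 1, respectively. The source of register 4 is a gate with probability $1/(\Delta+\beta)<1$, and the hub otherwise.

The values in the four registers will cycle through eight patterns of *levels*:

$$\sigma_1=(0,-1,0,0),\quad\sigma_2=(-1,-1,0,0),\quad\sigma_3=(-1,0,0,0),\quad\sigma_4=(-1,0,-1,0),$$

and $\sigma_{j+4}=-\mathbf 1-\sigma_j$. Phase $j$ leads from $\sigma_j$ to $\sigma_{j+1}$. It changes only register $j$ modulo 4, which we call its *destination*.

Each $\sigma_j$ has a *chain* of $4k$ tests, $k$ for each register, and each test is followed by a turnstile.

- For a register at level $0$ in $\sigma_j$, the test has $\theta=-\frac13$ and its passing action is *up*.
- For a register at level $-1$, the test has $\theta=-\frac23$ and its passing action is *down*.

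With the probability not assigned in the table, the passing action leads to the turnstile and the other action leads to the hub.

Let $w_j$ be the probability that an ε-greedy agent gets through chain $j$ when all its passing and *exit* actions are greedy. The last *on* action leads to each state of the destination with probability $\kappa k^2/w_j$. In chains 2 and 6 it also leads to each gate with this probability. Otherwise it leads to the hub.

The entry distribution gives probability $\frac19$ to the head of each chain, $\kappa/9$ to each follower, and the remainder to the hub.

This MDP is communicating. All rewards are nonpositive, every closed set of zero-reward actions contains the hub, and the registers and gates can reach the hub at no cost. So in every solution of (1), *good* is better than *bad* by $\Delta$.

*Step 3: the ideal system.* We first study (14) outside the hub under four simplifications: $\gamma=1$, $\bar R=0$, the hub's output is $0$, and the entry distribution is sampled at rate $9/\kappa$. Step 6 removes them. All bounds on outputs below hold for every greedy $\pi$. The notation $o(1)$ refers to $k\to\infty$, with $\kappa$ small enough given $k$.

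Consider a register with *go*-entries $q_1,\dots,q_k$. Its *input* is the expected output of its source. By (13), the target of $q_j$ is a convex combination of the input and $q_1,\dots,q_{j-1}$, with weight $\beta^{j-1}$ on the input. Let $\tilde o_\ell\doteq(1-\beta)\sum_j\beta^{k-j}q_j$ for register $\ell$, and let $f_\ell$ be its follower's *go*-entry.

We impose the following *side conditions*:

- *Quit* entries lie in $(-11,-9)$, *on* entries lie in $(-14,-8)$, and gate entries lie in $(-3,1)$.
- *Exit* entries have magnitude less than $\kappa^2/k^2$.
- The *up* and *down* entries of each test are at distance less than $\kappa^2/k$ from $\kappa^2[(1-\beta)f_\ell+\beta\tilde o_\ell]$ and $\kappa^2[(1-\beta)\theta+\beta\tilde o_\ell]$, respectively.

As long as all *go*-entries lie in $[-\frac32,\frac12]$, the motion points strictly inward at the boundary of these conditions. To see this, note that *go* and *exit* are greedy. Register and gate outputs lie in $[-3,1]$, and the top output of register $\ell$ is within $3\beta^k$ of $\tilde o_\ell$. This puts the targets in the first two items strictly inside their intervals.

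In the third item, the targets are within $\kappa^2/(2k)$ of the stated centers. The centers move at speed at most $C(k)\kappa^2$, while tests are updated at rate at least $1/(C(k)\kappa)$. So a small $\kappa$ suffices.

Consequently, the greedy action of a test reports the sign of $f_\ell-\theta$, except in a zone of width $O(1/k)$. This gives two regimes for chain $j$:

- It is *open* when every follower is within $\frac13-o(1)$ of its level in $\sigma_j$. It then feeds each of its receiving states at rate $k^2$.
- It is *closed* when some follower is more than $\frac13+o(1)$ from that level, in the direction of the other level. The rate is then at most $k^2((1-\mu)/\mu)^k$.

The rate never exceeds $k^2$.

The total rate of entry into registers, gates, and followers is $O(k^6)$. It is $O(k^3)$ when chains 2 and 6 are closed. Each register state sends the agent to the hub with probability $1-\mu$, so each entry causes $O(1)$ visits on average. Three facts follow.

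(a) If both chains that feed a register are closed, then its lower half is updated at a rate exponentially small in $k$.

(b) If chains 2 and 6 are closed, then each gate is updated at rate $O(1/k)$.

(c) Each $f_\ell$ moves toward the top output of register $\ell$ at rate $\mu+o(1)$.

*Step 4: one phase.* We need two estimates on bounded time intervals.

*Holding.* Suppose that a register starts within $\rho$ of a level and that its chains are closed. By (a), its lower half moves by $o(1)$, so the output of position $k/2$ stays within $\rho+o(1)$ of that level. Each target in the upper half is a convex combination of this output and upper entries. Thus the whole register, and its top output, stay within $\rho+o(1)$ of the level.

*Loading.* Suppose that a register's input stays within $\rho$ of $x$. Put $E\doteq\max_j2^{-j}(|q_j-x|-\rho)^+$. The target of $q_j$ is within $\rho+2^{j-1}E$ of $x$. So $E$ never increases, and $\dot E\le-\mu k^2E/2$ while one of the register's chains is open. After $\frac1{40}$ units of open time, all entries are within $\rho+2^kE=\rho+o(1)$ of $x$. Likewise, an open chain 2 or 6 brings each gate entry to within $o(1)$ of the range of its target.

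Fix $\rho\doteq\beta/100$. Call the system *ready for phase $j$* if the side conditions hold and:

- every register is within $\rho+o(1)$ of its level in $\sigma_j$;
- the follower of the previous destination is within $\frac1{10}$ of $-\frac12$;
- the other followers are within $\frac14$ of their levels.

The phase ends when the destination's follower first equals $-\frac12$. Until then, all chains other than $j$ are closed, and the other three registers hold.

Suppose that the destination's input stays within $\rho+o(1)$ of its level in $\sigma_{j+1}$; Step 5 verifies this. By (c), the previous destination's follower reaches its threshold zone in bounded time and crosses it in time $o(1)$. Chain $j$ is closed before this crossing and open just after it.

The destination's follower moves at speed at most 2, and must move by $\frac1{12}-o(1)$ before the chain can stop being open. So the chain is open for at least $\frac1{40}$ time units, and the destination loads. Its follower then reaches $-\frac12$ in bounded time.

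Let $s$ be the time from the crossing to the end of the phase. All top outputs remain in $[-1.02,0.02]$. The distance of the destination's follower from its new level falls from at least $\frac34$ to $\frac12$, so (c) gives

$$e^{-\mu s}\le0.52/0.77+o(1)<0.68.$$

The previous destination's follower therefore ends within $0.02+0.68/3+o(1)<\frac14$ of its level. The system is now ready for phase $j+1$.

*Step 5: the cycle.* In phases 1, 2, 3, 5, 6, and 7, the source is a holding register at the required level, as the patterns show. Phases 4 and 8 use the gates. The values in the next two paragraphs are accurate to $\rho+o(1)$.

In phase 2, registers 1 and 3 are at $-1$ and $0$. The gates learn $Q(\textit{good})=-1$ and $Q(\textit{bad})=-\Delta$, so *bad* becomes greedy, by a margin greater than $\beta/4$. By (b), these entries persist through phases 3 and 4. Phase 3 lowers register 3 to $-1$. By (13), each gate's output in phase 4 is

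$$(1-\beta)(-\Delta)+\beta(-\Delta-1)=-(\Delta+\beta).$$

The input of register 4 is thus $-1$, as required.

In phase 6, the gates learn $Q(\textit{good})=0$ and $Q(\textit{bad})=-\Delta-1$. Their output in phase 8 is $0$, again as required.

Each load of register 4 divides the error by $\Delta+\beta>1$. The reduced error reaches registers 4, 2, 1, 3 in phases 4, 6, 9, 11, and later loads preserve it. After sixteen phases, every register is within $\rho/(\Delta+\beta)+o(1)<\rho$ of its level in $\sigma_1$.

Let $U_0$ be the open set defined by the side conditions, by readiness for phase 1 with strict inequalities and accuracy $\rho$, and by $Q(\textit{good})-Q(\textit{bad})>1$ at every gate. Let $U'$ be the set where $Q(\textit{bad})-Q(\textit{good})>\beta/4$ at every gate. For suitable $k$ and $\kappa$, which we now fix, the ideal system satisfies (∗) with $U_0$ and $U'$.

*Step 6: the hub and the reward rate.* Constants in this step do not depend on $H$. Let $h_j$ be the *stay* entry of hub state $j$, and let $h'_j$ be its *start* entry plus 10. Denote their averages by $\bar h$ and $\bar h'$. Each hub state has the same frequency $\phi=(1-O(1/H))/H$.

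Let $\gamma=1$. While *stay* is greedy and the other entries are bounded relative to $\bar h$, (14) reads

$$\dot h_j=\phi\mu\Big(\bar h-h_j-\frac{\bar R}{1-\beta}\Big),\qquad\dot h'_j=\phi(1-\mu)\Big(\bar h-h'_j-\frac{\bar R}{1-\beta}+O(1/H)\Big),$$

$$\dot{\bar R}=\eta\phi H\big((1-\mu)x-\bar R\big)+O(1/H),\qquad x\doteq\bar h-\bar h'.$$

Let $\chi\doteq(2\mu-1)/(1-\beta)>0$ and $L\doteq(1-\mu)Hx^2+\chi\bar R^2/\eta$. The cross terms cancel, leaving

$$\dot L=-2\phi H\big((1-\mu)^2x^2+\chi\bar R^2\big)+O(1/H)\big(|x|+|\bar R|\big).$$

So for a large constant $C_1$, the motion is strictly inward at the boundary of $\{L<C_1/H\}$. On that set $x=O(1/H)$. The equations then give strictly inward motion for $|\bar R|<C_2/H$ with $C_2$ large, and next for $|h_j-\bar h|<1$ and $|h'_j-\bar h|<1$.

These conditions keep *stay* greedy. They also make the hub's average output $\bar h+O(1/H)$, and give $\dot{\bar h}=O(1/H^2)$. One unit of ideal time corresponds to $O(H)$ units of time in (14). Therefore, after subtracting $\bar h$ and rescaling time, the system outside the hub is an $O(1/H)$ perturbation of the ideal system.

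For $\gamma<1$, the target of $h_j$ is $\Gamma\bar h$ with $\Gamma<1$. The conditions $|h_j|<1/H$ and $|h'_j|<1$ then have strictly inward motion, and the perturbation is $O(1/H+1-\gamma)$.

As $H\to\infty$ and $\gamma\to1$, the rescaled trajectories are uniformly Lipschitz on bounded sets. Their limits are ideal trajectories, because the velocity sets are convex with a closed graph. Since $U_0$ and $U'$ are open, (∗) holds for all large $H$ and all $\gamma$ close enough to 1, with $U$ defined by $U_0$ and the hub conditions. Step 1 completes the proof. □

**Relation to the existing discounted result:** An ε-greedy behavior policy satisfies the commutation condition of Munos et al. (2016). Theorem 2 shows that their conclusion nevertheless fails for the online algorithm. Per-trajectory updates have mean dynamics of the same form, so we expect that their theorem also needs a condition on relative update rates. We have proved the counterexample only for online updates.

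## 5 Conclusions and Future Work

Adding traces to Q-learning in the usual way does not preserve its convergence guarantee, however small λ is. Weighting each visit by the elapsed time, with soft tie-breaking, restores the guarantee and gives the Differential family a convergent multi-step control algorithm.

Several questions remain. Theorem 1 uses the vanishing tolerance in (7), and we do not know whether exactly greedy traces would suffice. The weights $m_t$ add variance, so the faster mean dynamics do not by themselves imply better sample complexity. Settling that requires finite-time analysis and experiments. The MDP in Theorem 2 is large and built for the purpose, and it does not tell us how often such oscillations arise in practice. Finally, both theorems are tabular, and the change of variables has no evident counterpart under function approximation.
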